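# A rank-identifying Levenberg–Marquardt method for KKT systems with critical multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Karush–Kuhn–Tucker (KKT) systems in which the Jacobian of the operator and the Hessians of the constraints are locally Hölder continuous with exponent $q\in(0,1]$. We add linearized rank conditions to the Levenberg–Marquardt equation, using no higher derivatives. An interior method based on this step has only stationary accumulation points, and it converges with Q-order $1+q$ if one of them is a *rank regular* KKT point. Rank regularity follows from BD-regularity, from noncriticality of the multiplier, and from quadratic growth at a strict minimizer together with the Mangasarian–Fromovitz constraint qualification (MFCQ). It can hold when every multiplier is critical and the residual satisfies no Hölder error bound. A second method attains the same order locally, in the primal variables, at nonisolated solutions. It requires MFCQ and an error bound at feasible complementary points only, and it calls an expensive fallback finitely often.

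## 0 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, and let $h:\mathbb R^n\to\mathbb R^p$ and $c:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. For $w=(x,y,z)$ put $L(w)=F(x)+\nabla h(x)y-\nabla c(x)z$. We study the KKT system
$$L(w)=0,\qquad h(x)=0,\qquad c(x)\ge0,\quad z\ge0,\quad z^Tc(x)=0. \tag{0.1}$$
Write $X=\{x:h(x)=0,\ c(x)\ge0\}$, and let $X^*$ be the set of $x$-components of solutions.

With the Fischer–Burmeister function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$, system (0.1) becomes
$$\Phi(w):=\big(L(w),\ h(x),\ (\varphi(c_i(x),z_i))_{i=1}^m\big)=0 .$$
It leads to the continuously differentiable problem [2]
$$\min\ \Psi(w):=\tfrac12\|\Phi(w)\|^2\quad\text{s.t.}\quad z\ge0. \tag{0.2}$$

The paper [1] treats (0.2) by an affine scaling interior Levenberg–Marquardt method. Its main result is convergence of order $1+q$ to a BD-regular accumulation point. BD-regularity makes the solution isolated and its multiplier unique. The analysis also uses a nondegeneracy condition, which at a solution says that every $z_i$ is positive.

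The established weaker hypothesis is noncriticality of the multiplier. It is equivalent to a Lipschitz bound, in terms of $\|\Phi(w)\|$, for $\|x-x^*\|$ plus the distance to the multiplier set [3]. Under this hypothesis the constrained Levenberg–Marquardt and LP-Newton methods converge quadratically [4]. See [5] for the Fischer–Burmeister reformulation and [6] for recent primal rates. Critical multipliers, however, tend to attract Newton-type methods and to reduce their rate to linear [7].

Two other approaches avoid an error bound for $\Phi$ by solving harder subproblems. Anitescu [8] proves superlinear convergence under MFCQ and quadratic growth, with a possibly nonconvex quadratically constrained problem at each iteration. Lee and Wright [9] allow nonisolated solutions of generalized equations. In our setting their method needs $X$ to be convex, and each of its subproblems is posed over the exact set $X$.

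Our starting point is that (0.1) records only one linear dependence among $F(x^*)$ and the constraint gradients. In a degenerate problem there are others, and they help to locate $x^*$. Linearizing them requires only the derivatives that [1] already evaluates. When these derivatives are locally Hölder continuous with exponent $q$, we obtain the following results.

1. The order $1+q$ holds, for both $w$ and $x$, at every rank regular KKT accumulation point (Theorem 3.1). No constraint qualification or strict complementarity is needed, and the steps use only linear algebra.
2. Rank regularity is implied by noncriticality and by the hypotheses of [1] and [8] (Proposition 3.1). It is in fact implied by every condition on the multiplier and on these derivatives at $x^*$ that forces $x=x^*$ at all nearby KKT points (Proposition 3.2). It is strictly weaker than those hypotheses (Example 4.1).
3. Under MFCQ and an error bound at feasible complementary points, a second method converges locally with order $1+q$ in $x$, even if $X^*$ is not discrete (Theorem 3.2). For monotone problems with convex constraints and a Slater point, it does so from every starting point.

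To our knowledge, these rates were not known under these hypotheses. The theory in [4] also covers some problems with nonisolated $x$ that satisfy neither of our hypotheses.

The closest earlier construction is that of Izmailov and Solodov [10]. They identify the rank of the constraint Jacobian by a singular value decomposition, and assume second-order sufficiency for one multiplier. Linearized multiplicity conditions go back to inverse eigenvalue problems [11]. They are related to deflation [12], which would require higher derivatives if applied to (0.1). We also borrow truncated Newton steps [13], identification by thresholds [14] and the watchdog technique [15].

Section 1 states the algorithms. Sections 2 and 3 treat global and local convergence, and Section 4 gives two examples.

## 1 Algorithm

The following assumption is in force throughout. It plays the role of the remainder estimate of order $1+q$ in [1].

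**Assumption A1** $F'$, $\nabla^2h_i$ and $\nabla^2c_i$ are locally Hölder continuous with exponent $q\in(0,1]$.

The letter $K$ denotes positive constants that may change from line to line. For a matrix $B$, let $B^+$ be its pseudoinverse, and let $[B]_\tau$ be the matrix obtained by setting all singular values $\le\tau$ to zero.

**Proposition 1.1** *For every matrix $\bar B$ there are $K,\bar\tau>0$ with the following property. If $\varepsilon:=\|B-\bar B\|\le\tau\le\bar\tau$, then $[B]_\tau$ has the rank of $\bar B$, and*
$$\|[B]_\tau-\bar B\|+\|[B]_\tau^+-\bar B^+\|\le K\varepsilon .$$

**Proof** The case $\bar B=0$ is trivial. Otherwise let $3\bar\tau$ be the least positive singular value of $\bar B$. Singular values change by at most $\varepsilon$. Hence the ranks agree, $\|[B]_\tau-\bar B\|\le2\varepsilon$, and $\|[B]_\tau^+\|\le1/(2\bar\tau)$. Now use Wedin's inequality [16] for matrices of equal rank, $\|B_1^+-B_2^+\|\le2\|B_1^+\|\|B_2^+\|\|B_1-B_2\|$. ∎

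For $I\subset\{1,\dots,m\}$ define
$$N_I(x)=[\nabla h(x),\,-\nabla c_I(x)],\qquad M_I(x)=[F(x),\,N_I(x)] .$$
Thus $L(w)=F(x)+N_I(x)(y,z_I)$ when $z$ vanishes outside $I$.

The step depends on a point $x$, a threshold $\tau$ and an ordering $\sigma$ of $\{1,\dots,m\}$. Let $A=\{i:c_i(x)\le\tau\}$, and let $I_j$ consist of the first $j$ indices in $\sigma$. For each of the matrix functions
$$B=N_A,\ M_{I_0},\ M_{I_1},\ \dots,\ M_{I_m},$$
form the orthogonal projectors
$$P_B=\mathrm{Id}-[B(x)]_\tau[B(x)]_\tau^+,\qquad Q_B=\mathrm{Id}-[B(x)]_\tau^+[B(x)]_\tau .$$
Regarding matrices as vectors, define a residual $R$ and a linear map $J$ on $\mathbb R^n$ by
$$\begin{aligned}R&=\big(h(x),\ c_A(x),\ (P_BB(x)Q_B)_B\big),\\ Jd&=\big(\nabla h(x)^Td,\ \nabla c_A(x)^Td,\ (P_B\,B'(x)[d]\,Q_B)_B\big).\end{aligned} \tag{1.1}$$
The step $d=d(x,\sigma,\tau)$ solves the Levenberg–Marquardt equation
$$\big([J]_\tau^T[J]_\tau+\|R\|\,\mathrm{Id}\big)d=-[J]_\tau^TR , \tag{1.2}$$
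with $d=0$ if $R=0$. It costs one evaluation of the data and their derivatives, and $m+3$ singular value decompositions.

A *run from $(w,\Delta)$*, where $w=(x,y,z)$ and $0<\Delta\le1$, is the following process. Put
$$\Delta_j=2^{-j}\Delta,\qquad\tau_j=\Delta_j^{q/2},\qquad I=\{i:z_i>\tau_0\},\qquad\lambda=(y,z_I).$$
Let $\sigma$ sort $z$ in nonincreasing order, and let $\tilde x^0=x$. For $j=0,1,\dots$ compute $d^j=d(\tilde x^j,\sigma,\tau_j)$ and
$$(\tilde y^j,\tilde z_I^j)=\lambda-[N_I(\tilde x^j)]_{\tau_j}^+\big(F(\tilde x^j)+N_I(\tilde x^j)\lambda\big),\qquad \tilde z_i^j=0\quad(i\notin I). \tag{1.3}$$
Write $\tilde w^j=(\tilde x^j,\tilde y^j,\tilde z^j)$. If
$$\|d^j\|\le\Delta_j,\qquad\|\Phi(\tilde w^j)\|\le\tau_j,\qquad\tilde z^j\ge0, \tag{1.4}$$
continue with $\tilde x^{j+1}=\tilde x^j+d^j$. Otherwise the run stops.

**Algorithm 1.1**

*Initialization step.* Choose $\beta\in(0,1)$ and $w^0$ with $z^0>0$. Set $k=0$.

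*Main step.*

1. Let $\nu_k$ be the least integer $\nu\ge0$ such that no $l<k$ satisfies both $\nu_l=\nu$ and $\|w^l-w^k\|\le2^{-\nu}/8$.
2. Perform the run from $(w^k,2^{-\nu_k})$. If it stops, discard its points and go to step 3.
3. Let $s^k=s(w^k)$, where $w+s(w)$ is the projection of $w-\nabla\Psi(w)$ onto $\{z\ge0\}$.
4. Let $t_k$ be the largest $t\in\{\frac12,\frac14,\dots\}$ with $\Psi(w^k+ts^k)\le\Psi(w^k)-\beta t\|s^k\|^2$.
5. Choose $w^{k+1}$ with $z^{k+1}>0$ and $\Psi(w^{k+1})\le\Psi(w^k+t_ks^k)$. Increase $k$ and return to step 1.

The direction $s^k$ is a diagonally scaled negative gradient. The point $w^k+t_ks^k$ is always admissible in step 5, and the trial point of [1] may be used whenever it is admissible.

The *iterates* are $w^0,w^1,\dots$ if all runs stop. Otherwise they are $w^0,\dots,w^k$ followed by the points of the infinite run. We analyze the method without a stopping tolerance.

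For nonisolated solutions we control the same step differently. Let $r(x)$ solve the strictly convex quadratic program of Pshenichny's linearization method,
$$\min_r\ F(x)^Tr+\tfrac12\|r\|^2\quad\text{s.t.}\quad h(x)+\nabla h(x)^Tr=0,\quad c(x)+\nabla c(x)^Tr\ge0. \tag{1.5}$$
Put $e(x)=\|r(x)\|$, with $e(x)=\infty$ if (1.5) is infeasible. The multipliers $(y,z)$ of (1.5) satisfy $L(x,y,z)=-r(x)$, and $e(x)=0$ exactly when $x\in X^*$.

**Algorithm 1.2**

*Initialization step.* Choose $\theta\in(2/(2+q),1)$ and $x^0$ with $e(x^0)<\infty$. Set $k=0$.

*Main step.*

1. Obtain $e_k=e(x^k)$ and multipliers $(y^k,z^k)$ from (1.5). Stop if $e_k=0$.
2. If $k=0$ or the preceding iteration used the fallback, let $\sigma$ sort $z^k$ in nonincreasing order. Otherwise keep $\sigma$.
3. Compute $d^k=d(x^k,\sigma,e_k^{q/2})$.
4. If $\|d^k\|\le e_k^\theta$ and $e(x^k+d^k)\le e_k/2$, set $x^{k+1}=x^k+d^k$. Otherwise use the fallback to find $x^{k+1}$ with $e(x^{k+1})\le e_k/2$. Increase $k$ and return to step 1.

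We consider two fallbacks. Each returns its first point with $e\le e_k/2$.

- **Search.** For $\nu=1,2,\dots$, test the points $x^k+(e_k/\nu)u$ with $u\in\mathbb Z^n$ and $\|u\|\le\nu^2$.
- **Projection.** For monotone problems, apply the method of Solodov and Svaiter [17], starting from the projection of $x^k$ onto $X$.

The first has a cost exponential in $n$, and the second requires projections onto convex sets. Under the hypotheses of Theorem 3.2, they are called only finitely often.

## 2 Global convergence

A point with $z\ge0$ is stationary for (0.2) exactly when $s(w)=0$. The first theorem needs no nondegeneracy condition.

**Theorem 2.1** *Let A1 hold. Algorithm 1.1 is well defined, and every accumulation point of its iterates is stationary for (0.2). Every infinite run converges to a KKT point $\bar w$, and for large $j$*
$$\|\tilde w^j-\bar w\|\le K\|\tilde x^j-\bar x\|\le2K\Delta_j . \tag{2.1}$$

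**Proof** The projection inequality gives $\nabla\Psi(w)^Ts(w)\le-\|s(w)\|^2$ when $z\ge0$, so step 4 is finite. Since $t_k\le\frac12$, the $z$-component of $w^k+t_ks^k$ is positive.

Consider an infinite run. By (1.4), $\tilde x^j$ converges to some $\bar x$, and $\|\tilde x^j-\bar x\|\le2\Delta_j=o(\tau_j)$. By Proposition 1.1, the vector $(\tilde y^j,\tilde z^j_I)$ differs by $O(\|\tilde x^j-\bar x\|)$ from
$$\bar\lambda=\lambda-N_I(\bar x)^+\big(F(\bar x)+N_I(\bar x)\lambda\big). \tag{2.2}$$
This proves (2.1), and (1.4) gives $\Phi(\bar w)=0$.

Now let all runs stop, and suppose that $w^k\to\bar w$ along a subsequence with $s(\bar w)\ne0$. For some $t\in\{\frac12,\frac14,\dots\}$, the inequality in step 4 holds strictly at $\bar w$. By continuity, $t_k\ge t$ for all large $k$ in the subsequence. The nonincreasing sequence $\Psi(w^k)$ then decreases infinitely often by at least $\beta t\|s(\bar w)\|^2/2$. This contradicts $\Psi\ge0$. ∎

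The next lemma explains step 1 of Algorithm 1.1.

**Lemma 2.1** *Suppose that all runs stop and that $w^*$ is an accumulation point of $\{w^k\}$. For every integer $\nu\ge0$ there is an $l$ with $\nu_l=\nu$ and $\|w^l-w^*\|\le2^{-\nu}/4$.*

**Proof** Infinitely many $k$ satisfy $\|w^k-w^*\|\le2^{-\nu}/8$. Iterates with a common value $\nu_k=\nu'$ are more than $2^{-\nu'}/8$ apart, so only finitely many of these $k$ have $\nu_k\le\nu$. Take one with $\nu_k>\nu$. By the definition of $\nu_k$, some $l<k$ has $\nu_l=\nu$ and $\|w^l-w^k\|\le2^{-\nu}/8$. ∎

We turn to Algorithm 1.2. MFCQ holds at $\bar x\in X$ if $\nabla h(\bar x)$ has full column rank and some $b$ satisfies $\nabla h(\bar x)^Tb=0$ and $c(\bar x)+\nabla c(\bar x)^Tb>0$. It persists at nearby feasible points. By Robinson's theorem [18], it implies
$$\operatorname{dist}(x,X)\le K\big(\|h(x)\|+\|\min(c(x),0)\|\big)\quad\text{near }\bar x. \tag{2.3}$$

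**Lemma 2.2** *Let MFCQ hold at $\bar x\in X$. On some closed ball $V$ about $\bar x$, the following statements hold.*

*(a) Problem (1.5) is feasible and its multipliers are uniformly bounded. If $x^k\to\bar x$ and $e(x^k)\to0$, then every accumulation point of the multipliers forms a KKT point with $\bar x$.*

*(b) For $x,\hat x\in V$, and for $(\hat y,\hat z)$ in a bounded set with $\hat z\ge0$,*
$$e(x)\le K\big(\|x-\hat x\|+\|L(\hat w)\|+\rho(\hat w)^{1/2}\big),$$
*where $\rho(\hat w)=\|h(\hat x)\|+\|\min(c(\hat x),0)\|+|\hat z^Tc(\hat x)|$.*

*(c) If $\bar x\in X^*$, then $e(x)\le K\operatorname{dist}(x,X^*)$ near $\bar x$.*

**Proof** Functions without an argument are evaluated at $x$.

(a) A small correction of $b$ gives bounded vectors $b_x$ with $h+\nabla h^Tb_x=0$, such that all entries of $c+\nabla c^Tb_x$ exceed a fixed positive number. Comparison with $b_x$ in (1.5) bounds $r=r(x)$. The identity
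$$z^T(c+\nabla c^Tb_x)=(r+F)^T(b_x-r)$$
bounds $z$, and the full rank of $\nabla h$ then bounds $y$. The last assertion follows by taking limits in the optimality conditions of (1.5).

(b) Put $u=\hat x-x$ and $\ell=L(x,\hat y,\hat z)=L(\hat w)+O(\|u\|)$. Put $a=c+\nabla c^Tr$, so that $a\ge0$ and $z^Ta=0$. We have
$$r+\ell=\nabla c\,(z-\hat z)-\nabla h\,(y-\hat y),$$
$$\nabla h^T(r-u)=-h(\hat x)+O(\|u\|^2),\qquad\nabla c^T(r-u)=a-c(\hat x)+O(\|u\|^2).$$
Moreover,
$$(z-\hat z)^T(a-c(\hat x))=-z^Tc(\hat x)-\hat z^Ta+\hat z^Tc(\hat x)\le K\rho(\hat w).$$
Hence $(r+\ell)^T(r-u)\le K(\rho(\hat w)+\|u\|^2)$. This quadratic inequality for $\|r\|$ gives (b).

(c) Apply (b) to KKT points $\hat w$ with $\hat x\in V$. Their multipliers are multipliers of (1.5) at $\hat x$, so they are bounded by (a). ∎

The next assumption is used only where it is named.

**Assumption A2** $F$ is monotone, $h$ is affine with linearly independent gradients, and each $c_i$ is concave. Some point of $X$ has $c>0$, and $X^*\ne\emptyset$.

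**Theorem 2.2** *Let A1 and A2 hold. From every $x^0$, Algorithm 1.2 with the projection fallback either stops in $X^*$ or converges to a point of $X^*$.*

**Proof** Problem (1.5) is always feasible, since $r=v-x$ satisfies its constraints for every $v\in X$. MFCQ holds throughout $X$, so $X^*$ is the solution set of the variational inequality defined by $F$ and $X$.

For a solvable continuous monotone variational inequality, the method of [17] converges to a solution, and its distance to each solution is nonincreasing. By Lemma 2.2(c), the fallback is therefore finite. A fallback step satisfies $\|x^{k+1}-v\|\le\|x^k-v\|$ for all $v\in X^*$, and so
$$\|x^{k+1}-x^k\|\le2\operatorname{dist}(x^k,X^*). \tag{2.4}$$

The other steps have lengths at most $e_k^\theta\le(2^{-k}e_0)^\theta$, which are summable. Thus $\|x^k-v\|$ converges for each $v\in X^*$. An accumulation point exists, and it is feasible because $r(x^k)\to0$. It belongs to $X^*$ by Lemma 2.2(a), and hence it is the limit. ∎

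## 3 Local convergence

For a KKT point $w^*$, write $A=\{i:c_i(x^*)=0\}$ and $I=\{i:z_i^*>0\}$. In the next definition the matrices are evaluated at $x^*$.

**Definition 3.1** Let $E(w^*)$ be the subspace of all $\xi\in\mathbb R^n$ such that
$$N_A^T\xi=0,\qquad N_A'[\xi]\,(\ker N_A)\subset\operatorname{range}N_A,\qquad L_x'(w^*)\xi\in\operatorname{range}N_I. \tag{3.1}$$
The point $w^*$ is *rank regular* if $E(w^*)=\{0\}$.

The middle condition says that $\xi$ preserves the rank of the active gradients to first order. It has no counterpart in the linearization of (0.1). Since $\operatorname{range}N_I\subset\operatorname{range}N_A$, every $\xi\in E(w^*)$ satisfies
$$\xi^TL_x'(w^*)\xi=0,\qquad\xi^TN_A'[\xi]u=0\quad(u\in\ker N_A). \tag{3.2}$$
We put $G=(h,-c_A)$, so that $N_A=\nabla G$.

**Lemma 3.1** *There are a homogeneous quadratic map $\zeta:E(w^*)\to\operatorname{range}N_A$ and a linear map $\eta$ with the following property. For small $\xi\in E(w^*)$, define $\hat w$ by*
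$$\hat x=x^*+\xi+\zeta(\xi),\qquad(\hat y,\hat z_I)=(y^*,z_I^*)+\eta(\xi),\qquad\hat z_i=0\quad(i\notin I).$$
*Then $\hat z\ge0$, $G(\hat x)=O(\|\xi\|^{2+q})$ and $L(\hat w)=O(\|\xi\|^{1+q})$.*

**Proof** By (3.2), the vector $G''(x^*)[\xi,\xi]$ is orthogonal to $\ker N_A$, so it lies in $\operatorname{range}N_A^T$. Set
$$\zeta(\xi)=-\tfrac12(N_A^T)^+G''(x^*)[\xi,\xi],\qquad\eta(\xi)=-N_I^+L_x'(w^*)\xi .$$
The terms of orders one and two in the expansion of $G(\hat x)$ then cancel. By (3.1), so do the first-order terms of $L(\hat w)$. Assumption A1 bounds the remainders, and $z_I^*>0$ gives $\hat z\ge0$. ∎

**Proposition 3.1** *A KKT point $w^*$ is rank regular in each of the following cases.*

*(a) $\|x-x^*\|\le K\|\Phi(w)\|$ near $w^*$. This includes BD-regular points [1, Proposition 3.3] and noncritical multipliers [3].*

*(b) For every $\xi\ne0$ with $N_A^T\xi=0$, some $v\in\ker M_A(x^*)$ satisfies $\xi^TM_A'(x^*)[\xi]v\ne0$. This includes the second-order sufficient condition in which the Fritz John multiplier may depend on the direction.*

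*(c) $F=\nabla f$, MFCQ holds at $x^*$, and $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for some $\gamma>0$ and all $x\in X$ near $x^*$.*

*In cases (b) and (c), the conclusion holds for every multiplier of $x^*$.*

**Proof** Suppose that $\xi\in E(w^*)$ is a unit vector, and let $\hat w(t)$ be the point of Lemma 3.1 for $t\xi$.

(a) We have $\Phi(\hat w(t))=o(t)$ and $\hat x(t)-x^*=t\xi+O(t^2)$, a contradiction.

(b) Every $v\in\ker M_A(x^*)$ has the form $\alpha(1,y^*,z_A^*)+(0,u)$ with $u\in\ker N_A$. Thus (3.2) gives $\xi^TM_A'(x^*)[\xi]v=0$ for all such $v$, a contradiction.

(c) The function $f+(y^*)^Th-(z^*)^Tc$ has zero gradient at $x^*$. By (3.2), its second derivative in the direction $\xi$ also vanishes. As $G(\hat x(t))=o(t^2)$, it follows that $f(\hat x(t))=f(x^*)+o(t^2)$. By (2.3), there is a feasible point within $o(t^2)$ of $\hat x(t)$. For small $t$, this point violates the growth condition. ∎

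The next proposition shows that no test based on the multiplier and the same derivatives at $x^*$ can certify local uniqueness of $x^*$ without also certifying rank regularity.

**Proposition 3.2** *If a KKT point $w^*$ is not rank regular, there are polynomial data $\tilde F,\tilde h,\tilde c$ with the following properties. At $x^*$, $\tilde F$ agrees with $F$ to first order, and $\tilde h,\tilde c$ agree with $h,c$ to second order. Their KKT system has a smooth curve of solutions $\hat w(t)$ with $\hat w(0)=w^*$ and $\hat x'(0)\ne0$.*

**Proof** Replace $F$ by its Taylor polynomial of degree one, and $h,c$ by those of degree two. This leaves $E(w^*)$ unchanged and allows $q=1$. Take a unit vector $\xi\in E(w^*)$ and the polynomial curve $\hat w(t)$ used above. The function $t(x)=\xi^T(x-x^*)$ satisfies $t(\hat x(t))=t$, because $\zeta(\xi)\perp\xi$.

Keep the inactive constraints, and replace $G$ by
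$$\tilde G(x)=G(x)-G\big(\hat x(t(x))\big).$$
The subtracted polynomial is $O(\|x-x^*\|^3)$, and $\tilde G(\hat x(t))=0$. The polynomial
$$\ell(t)=F(\hat x(t))+\nabla\tilde G(\hat x(t))\,(\hat y(t),\hat z_A(t))$$
is $O(t^2)$ by Lemma 3.1. With $\tilde F(x)=F(x)-\ell(t(x))$, the point $\hat w(t)$ solves the new system for all small $t$. ∎

Two lemmas describe the step (1.2). Neither assumes any regularity of the limit point.

For $\bar x\in X$ and an ordering $\sigma$, let $\bar J$ be the map in (1.1) with $x=\bar x$ and $\tau=0$. Let $\Pi$ be the orthogonal projector onto $\ker\bar J$.

**Lemma 3.2** *For every $\bar x\in X$ there are $K_0,\bar\tau>0$ such that, for every $\sigma$, if $\delta=\|x-\bar x\|$ and $K_0\delta^q\le\tau\le\bar\tau$, then*
$$\|x+d(x,\sigma,\tau)-\bar x-\Pi(x-\bar x)\|\le K_0\delta^{1+q}. \tag{3.3}$$
*If $\bar w$ is a KKT point and the support of $\bar z$ is one of the sets $I_j$ determined by $\sigma$, then $\ker\bar J\subset E(\bar w)$.*

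**Proof** There are finitely many orderings, so we may fix $\sigma$. For large $K_0$ and small $\bar\tau$, the set $\{i:c_i(x)\le\tau\}$ is the active set of $\bar x$, and Proposition 1.1 applies to each pair $B(x)$, $\bar B=B(\bar x)$.

The projectors $P_B,Q_B$ therefore differ by $O(\delta)$ from the projectors $\bar P_B,\bar Q_B$ at $\bar x$. Since $\bar P_B\bar B=0$ and $\bar B\bar Q_B=0$,
$$P_B\bar BQ_B=(P_B-\bar P_B)\,\bar B\,(Q_B-\bar Q_B)=O(\delta^2).$$
By A1, $B(x)=\bar B+B'(\bar x)[x-\bar x]+O(\delta^{1+q})$. Together with the expansions of $h$ and $c_A$, this gives
$$R=\bar J(x-\bar x)+O(\delta^{1+q}),\qquad J=\bar J+O(\delta^q).$$

After enlarging $K_0$ and reducing $\bar\tau$, Proposition 1.1 applies also to the pair $J,\bar J$. In particular, the positive singular values of $[J]_\tau$ are bounded away from zero. Hence
$$d=-[J]_\tau^+R+O(\|R\|^2)=-\bar J^+\bar J(x-\bar x)+O(\delta^{1+q}).$$
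This is (3.3), because $\Pi=\mathrm{Id}-\bar J^+\bar J$.

Finally, let $\bar J\xi=0$. The constraint rows and the block $N_A$ give the first two conditions in (3.1). Let $I$ be the support of $\bar z$. The vector $v=(1,\bar y,\bar z_I)$ lies in $\ker M_I(\bar x)$, so the block $M_I$ gives
$$L_x'(\bar w)\xi=M_I'(\bar x)[\xi]v\in\operatorname{range}M_I(\bar x)=\operatorname{range}N_I(\bar x).$$
This is the third condition. ∎

**Lemma 3.3** *Let $x^k\to\bar x\in X$, and let $x^{k+1}=x^k+d(x^k,\sigma,\tau_k)$ for large $k$, with $\sigma$ fixed. Put $\delta_k=\|x^k-\bar x\|$. If $\tau_k\to0$, $\delta_k^q=o(\tau_k)$ and $\sum_k\delta_k^q<\infty$, then $\delta_{k+1}\le K\delta_k^{1+q}$ for large $k$.*

**Proof** Put $u_k=x^k-\bar x$. By (3.3), both $(\mathrm{Id}-\Pi)u_{k+1}$ and $\Pi(u_{k+1}-u_k)$ are $O(\delta_k^{1+q})$. Summing the second estimate and using $u_k\to0$, we obtain
$$\delta_{k+1}\le K\delta_k^{1+q}+K\sum_{j>k}\delta_j^{1+q}.$$
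Let $D_k=\sup_{j\ge k}\delta_j$. Since $\sum\delta_j^q$ converges, the last term is at most $D_{k+1}/2$ for large $k$. Taking suprema gives $D_{k+1}\le2KD_k^{1+q}$, which is at most $D_k/2$ for large $k$. As $D_k=\max\{\delta_k,D_{k+1}\}$, it follows that $D_k=\delta_k$. This proves the claim. ∎

We can now prove the main result.

**Theorem 3.1** *Let A1 hold.*

*(a) Every infinite run converges to a KKT point $\bar w$, and for large $j$*
$$\|\tilde x^{j+1}-\bar x\|\le K\|\tilde x^j-\bar x\|^{1+q},\qquad\|\tilde w^{j+1}-\bar w\|\le K\|\tilde w^j-\bar w\|^{1+q}.$$

*(b) Let $w^*$ be a rank regular KKT point. There is a $\bar\Delta>0$ such that, if $\Delta\le\bar\Delta$ and $\|w-w^*\|\le\Delta/4$, then the run from $(w,\Delta)$ is infinite and $\tilde x^j\to x^*$.*

*(c) If the iterates of Algorithm 1.1 have a rank regular KKT point $w^*$ as an accumulation point, then they converge to $w^*$ with Q-order at least $1+q$, both in $w$ and in $x$.*

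**Proof** (a) By (2.1), the hypotheses of Lemma 3.3 hold. This gives the estimate for $x$, and (2.1) transfers it to $w$.

(b) For small $\bar\Delta$, the set $I=\{i:z_i>\tau_0\}$ is the support of $z^*$, and it is an initial segment of $\sigma$. Apply Lemma 3.2 at $x^*$. Rank regularity gives $\Pi=0$.

Put $\delta_j=\|\tilde x^j-x^*\|$ and suppose that $\delta_j\le\Delta_j/4$, as is true for $j=0$. For small $\bar\Delta$ we have $K_0\delta_j^q\le\tau_j\le\bar\tau$. Hence
$$\|\tilde x^j+d^j-x^*\|\le K_0\delta_j^{1+q}\le\delta_j/2,\qquad\|d^j\|\le\Delta_j .$$

The vector $\bar\lambda$ in (2.2), with $\bar x=x^*$, is the projection of $\lambda$ onto the affine set $\{\lambda':F(x^*)+N_I(x^*)\lambda'=0\}$. This set contains $(y^*,z_I^*)$, so $\bar\lambda$ lies within $\Delta/4$ of that point. Its $z$-entries are therefore positive and bounded away from zero. Extended by zeros, it forms a KKT point $\bar w$ with $x^*$.

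Proposition 1.1 gives $\|\tilde w^j-\bar w\|\le K\delta_j$, uniformly in $w$, $\Delta$ and $j$. For small $\bar\Delta$, it follows that $\tilde z^j\ge0$ and $\|\Phi(\tilde w^j)\|\le K\delta_j\le\tau_j$. Thus (1.4) holds and $\delta_{j+1}\le\Delta_{j+1}/4$, which completes the induction.

(c) If all runs stopped, Lemma 2.1 with $2^{-\nu}\le\bar\Delta$ would provide a run to which (b) applies, a contradiction. So some run is infinite. By (a) the iterates converge at the stated rate, and their limit must be $w^*$. ∎

For nonisolated solutions we use the following condition.

**Definition 3.2** The *feasible error bound* holds at $x^*\in X^*$ if there is a $\kappa$ such that
$$\operatorname{dist}(x,X^*)\le\kappa\|L(x,y,z)\|$$
for all $x\in X$ near $x^*$, all $y$, and all $z\ge0$ with $z^Tc(x)=0$.

Under MFCQ, this is metric subregularity of the sum of $F$ and the normal cone map of $X$. It makes no demand at infeasible or noncomplementary points, and it does not bound the distance to the multipliers. The next lemma adapts an idea of Drusvyatskiy and Lewis [19] for prox-linear steps.

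**Lemma 3.4** *If MFCQ and the feasible error bound hold at $x^*$, then $\operatorname{dist}(x,X^*)\le Ke(x)$ near $x^*$.*

**Proof** Take the ball $V$ of Lemma 2.2 so small that MFCQ holds on $X\cap V$. Let $r=r(x)$ and $e=e(x)$. By Lemma 2.2(c), $e\to0$ as $x\to x^*$.

Let $(y,z)$ be multipliers of (1.5). For $v\in X\cap V$, Taylor's formula and complementarity in (1.5) give
$$\nabla h(x)^T(v-x-r)=O(\|v-x\|^2),\qquad z^T\nabla c(x)^T(v-x-r)\ge-K\|v-x\|^2 .$$
Since $F(x)=-r-\nabla h(x)y+\nabla c(x)z$, there is a constant $K_1$ such that
$$\psi(v):=F(x)^T(v-x-r)+(K_1+1)\|v-x\|^2\ \ge\ \|v-x\|^2-K_1e^2\quad\text{on }X\cap V .$$

By (2.3), some feasible point lies within $O(e^2)$ of $x+r$, and there $\psi=O(e^2)$. Hence a minimizer $v$ of $\psi$ on $X\cap V$ satisfies $\|v-x\|=O(e)$. It lies in the interior of $V$ when $x$ is near $x^*$.

The KKT conditions for this minimizer provide $y'$ and $z'\ge0$ with $(z')^Tc(v)=0$ and
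$$L(v,y',z')=F(v)-F(x)-2(K_1+1)(v-x)=O(e).$$
The feasible error bound at $v$ completes the proof. ∎

**Theorem 3.2** *Let A1 hold, and apply Algorithm 1.2 in one of the following settings.*

*(a) The search fallback is used, MFCQ and the feasible error bound hold at $x^*\in X^*$, and $x^0$ is sufficiently close to $x^*$.*

*(b) The projection fallback is used, A2 holds, the feasible error bound holds at every point of $X^*$, and $x^0$ is arbitrary.*

*Then the method either stops in $X^*$ or converges to some $\bar x\in X^*$. In the latter case the fallback is used finitely often, and for large $k$*
$$\|x^{k+1}-\bar x\|\le K\|x^k-\bar x\|^{1+q},\qquad\|\Phi(x^k,y^k,z^k)\|\le K\|x^k-\bar x\| .$$

**Proof** Assume that the method does not stop. We first show that $x^k$ converges to a point $\bar x\in X^*$ satisfying MFCQ, and that
$$\|x^{k+1}-x^k\|\le Ke_k\quad\text{at all late fallback iterations.} \tag{3.4}$$
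In case (b), this follows from Theorem 2.2, (2.4) and Lemma 3.4.

In case (a), let $x^k$ be near $x^*$. Lemma 3.4 gives a solution within $Ke_k$ of $x^k$. The lattice at stage $\nu$ of the search has a point within $\sqrt n\,e_k/\nu$ of that solution. By Lemma 2.2(c), there is a $\nu_0$, independent of $x^k$, such that this point lies in the search region and passes the test when $\nu=\nu_0$. The fallback therefore moves by at most $\nu_0e_k$.

Since $e_k\le2^{-k}e_0$, the total displacement is at most $K(e_0+e_0^\theta)$, which tends to zero as $x^0\to x^*$. By induction, the iterates remain near $x^*$ and converge. Their limit is feasible because $r(x^k)\to0$, so it satisfies MFCQ, and it lies in $X^*$ by Lemma 2.2(a).

In both cases, put $\delta_k=\|x^k-\bar x\|$ and $\tau_k=e_k^{q/2}$. Summing the step lengths gives
$$\delta_k\le Ke_k^\theta . \tag{3.5}$$
As $\theta>\frac12$, we have $\delta_k^q=o(\tau_k)$, so Lemma 3.2 applies at $\bar x$ for large $k$.

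Suppose that the fallback is used infinitely often. Then every ordering in use at a late iteration sorts $z^l$ for infinitely many $l$. By Lemma 2.2(a), it also sorts $\bar z$ for some KKT point $\bar w=(\bar x,\bar y,\bar z)$. Fix one such $\bar w$ for each of these finitely many orderings. Lemma 3.2 gives
$$x^k+d^k=\bar x+\xi_k+O(\delta_k^{1+q}),\qquad\xi_k=\Pi(x^k-\bar x)\in E(\bar w).$$

Let $\hat w$ be the point of Lemma 3.1 for $\xi_k$. Then $x^k+d^k-\hat x$ and $L(\hat w)$ are $O(\delta_k^{1+q})$, and $\rho(\hat w)=O(\delta_k^{2+q})$. Lemma 2.2(b), (3.5) and the inequality $\theta(1+q/2)>1$ yield
$$e(x^k+d^k)\le K\delta_k^{1+q/2}=o(e_k). \tag{3.6}$$
Also $d^k=-(\mathrm{Id}-\Pi)(x^k-\bar x)+O(\delta_k^{1+q})$, so
$$\|d^k\|\le(1+o(1))\delta_k . \tag{3.7}$$

By (3.6), a late fallback iteration $k$ must have $\|d^k\|>e_k^\theta$. If all later iterations use the fallback, then (3.4) gives $\delta_k=O(e_k)$. Otherwise let $j>k$ be the first iteration that accepts its step. By (3.5) and (3.6), $\delta_{j+1}=o(e_j^\theta)$, and so
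$$\delta_k\le Ke_k+e_j^\theta+\delta_{j+1}\le(2^{-\theta}+o(1))\,e_k^\theta .$$
In either case, (3.7) gives $\|d^k\|<e_k^\theta$ for large $k$, a contradiction.

The fallback is thus used finitely often, and $\sigma$ is eventually fixed. Lemma 3.3 and (3.5) give the rate. Finally, the optimality conditions of (1.5) show that $\|\Phi(x^k,y^k,z^k)\|\le Ke_k$, and $e_k\le K\delta_k$ by Lemma 2.2(c). ∎

**Corollary 3.1** *Let $F=\nabla f$, let A2 hold, and let $f$ and the $c_i$ have locally Lipschitz Hessians. Suppose that near each point of $X^*$ there is a $\gamma>0$ with*
$$f(x)-\min_Xf\ge\gamma\operatorname{dist}(x,X^*)^2\qquad(x\in X).$$
*From every starting point, Algorithm 1.2 with $q=1$ and the projection fallback stops at a minimizer or converges Q-quadratically to one.*

**Proof** Let $(x,y,z)$ be as in Definition 3.2, and let $v$ be the point of $X^*$ nearest to $x$. The function $\ell=f+y^Th-z^Tc$ is convex, so
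$$\gamma\|x-v\|^2\le f(x)-f(v)\le\ell(x)-\ell(v)\le\|L(x,y,z)\|\,\|x-v\| .$$
This is the feasible error bound, and Theorem 3.2(b) applies. ∎

## 4 Examples

We report no numerical experiments. The two examples below are verified exactly, and they show that neither Theorem 3.1 nor Theorem 3.2 needs an error bound for $\Phi$. In both, $F=\nabla f$, the data are $C^\infty$, and MFCQ holds. We write $\chi(u)=\exp(-1/\|u\|^2)$, with $\chi(0)=0$.

**Example 4.1** For $x=(u,t)\in\mathbb R^3\times\mathbb R$, let
$$f=t+\chi(u),\qquad c=(t-u_1u_2,\ t+u_1u_2,\ t-u_1u_3,\ t+u_1u_3).$$
Put $a=z_1-z_2$ and $b=z_3-z_4$, and let $S$ be the Hessian of $au_1u_2+bu_1u_3$. At a KKT point,
$$\textstyle\sum_iz_i=1,\qquad\nabla\chi(u)+Su=0,\qquad u^TSu=2t\ge0 .$$
Hence $u^T\nabla\chi(u)\le0$, which forces $x=0$. The KKT points are exactly the pairs $(0,z)$ with $z$ in the unit simplex.

For any such $z$, choose a unit vector $v=(0,v_2,v_3)$ with $av_2+bv_3=0$. Then $Sv=0$. The point $((sv,0),z)$ has distance $|s|$ from the KKT set, while its residual $\|\nabla\chi(sv)\|$ decays faster than every power of $|s|$. So every multiplier is critical, and no Hölder error bound holds at any KKT point. Quadratic growth fails too.

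Nevertheless, every KKT point is rank regular. All four constraint gradients at the origin equal $(0,0,0,1)$, so the first condition in (3.1) gives $\xi_4=0$. Apply the second condition to the kernel vectors $(1,-1,0,0)$ and $(0,0,1,-1)$. It gives $(\xi_2,\xi_1,0)=0$ and $(\xi_3,0,\xi_1)=0$, so $\xi=0$. Theorem 3.1 therefore gives quadratic convergence whenever the iterates accumulate at a KKT point.

**Example 4.2** For $x=(u,t)\in\mathbb R^2$, let $f=t$ and $c=(t,\ t+\chi(u))$. The KKT points are described by
$$t=0,\qquad z\ge0,\qquad z_1+z_2=1,\qquad uz_2=0 .$$
Thus $X^*$ is a line. At a feasible point with $t>0$, complementarity gives $z=0$ and $\|L\|=1$. The feasible error bound therefore holds, and Theorem 3.2(a) applies with $q=1$.

No KKT point with $x=0$ is rank regular, since $\xi=(1,0)$ satisfies (3.1). Nor does $\Phi$ satisfy a Hölder error bound at such a point $(0,z)$. To see this, take the points $((s,0),z)$ if $z_2>0$, and $((s,0),(1-s,s))$ if $z_2=0$. For small $s>0$, their distance from the KKT set is at least $s$, while their residual decays faster than every power of $s$.
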